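# Sharp Rates for Soft Riemannian Convex Potential Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Riemannian convex potential map represents optimal transport on an $n$-dimensional manifold using $m$ sites. The existing theory concerns a hard minimum over the sites, for which the error is at least of order $m^{-1/n}$. The models trained in practice use a soft minimum at a temperature $\gamma$. We determine their approximation error, jointly in $m$ and in small $\gamma$, on every closed Riemannian manifold. For optimal diffeomorphisms with $C^s$ potentials, $s>2$, the worst-case error has order
$$\Big(\frac{\gamma}{\log(1/\gamma)}\Big)^{\frac{s-1}{2}}+m^{-1/n}\exp\big(-\Theta(\gamma m^{2/n})\big).$$
The best rate is therefore exactly $m^{-(s-1)/n}$, and it is reached only at temperatures of order $m^{-2/n}\log m$. As a consequence, invertible flows of fixed depth, trained by maximum likelihood, estimate Hölder densities at the minimax rate up to a logarithm. No curvature condition is needed.

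## 1 Introduction

Cohen, Amos and Lipman (2021) introduced the Riemannian convex potential map (RCPM). Its potential is a minimum of finitely many shifted squared distances. They proved that the resulting piecewise constant maps approximate every optimal transport map. To train the model they replace the minimum by a soft minimum and select its temperature by a hyperparameter search. Their theorem gives no rate, and they point out the gap between the model analysed and the model trained.

Micheli et al. (2026a) proved that a hard RCPM cannot beat the quantization rate $m^{-1/n}$, however smooth the target is. They concluded that site-based models suffer from a curse of dimensionality, and proposed deep neural potentials instead.

We show that the soft model behaves differently. There are three regimes (Theorem 1).

- For $\gamma\lesssim m^{-2/n}$, the quantization barrier persists.
- Above this threshold, the error falls exponentially in $\gamma m^{2/n}$. At $\gamma\asymp m^{-2/n}\log m$ it reaches $m^{-(s-1)/n}$, for every smoothness $s>2$.
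- At higher temperatures the worst-case error rises again, and additional sites do not help.

Thus a single block exploits arbitrarily high smoothness, although all its weights are positive. The lower bounds allow arbitrary sites and offsets, and the optimal rate has no logarithmic gap. We then obtain flows that are diffeomorphisms and are nearly minimax density estimators on any closed manifold (Theorems 2 and 3).

## 2 Related Work

**Potential maps on manifolds.** Exponential-map flows go back to Sei (2013) and Rezende et al. (2020). The closest quantitative work is Micheli et al. (2026a). For smoothness $s=kn+1$, their networks approximate a potential within $\varepsilon$ using $O(\varepsilon^{-4n/(3s)})$ parameters. Proposition 1 below uses $O(\varepsilon^{-n/s})$ parameters in one soft block. It assumes that the map is a diffeomorphism, which they do not. Abdelgalil and Georgiou (2026) factor diffeomorphisms into optimal maps with unrestricted potentials.

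**Log-sum-exp and entropic maps.** Calafiore et al. (2020) prove that log-sum-exp networks are universal for Euclidean convex functions. Soft potentials also arise in entropic transport (Pooladian and Niles-Weed, 2021; Micheli et al., 2026b). There the marginals determine the weights, while we choose the weights to cancel the smoothing bias. Our local expansion is a form of the Laplace method; compare Léger and Vialard (2023).

**Gaussian mixtures.** We borrow several ideas from this literature.

- Correcting a positive mixing density to high order appears in Kruijer et al. (2010) and Shen et al. (2013), with logarithmic losses in the number of components.
- Sparsification by moment matching appears in Ghosal and van der Vaart (2001).
- For signed Gaussian sums, Maz'ya and Schmidt (2007) study exponentially small saturation errors, and Hangelbroek and Ron (2010) obtain optimal rates.
- Ma et al. (2024) prove Fourier-analytic lower bounds for finite mixtures. Our sign-changing test function is of the type used by Cohn and Elkies (2003).

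In our problem the function to be represented, $e^{-\phi/\gamma}$, depends exponentially on the temperature. The kernel is also neither translation invariant nor globally smooth.

**Statistical guarantees.** Wang and Marzouk (2022) obtain minimax rates for triangular flows on Euclidean domains. Stéphanovitch (2025) builds an optimal generative estimator on manifolds by assembling charts. Our estimator is one global diffeomorphism.

## 3 Background

### 3.1 Riemannian optimal transport

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $n$, and let $c=\frac12d^2$. A vector $v\in T_x\mathcal M$ is *minimizing* from $x$ to $y$ if $\exp_xv=y$ and $|v|=d(x,y)$. The cost is uniformly semiconcave: for every such $v$,
$$c(\exp_xu,y)\le c(x,y)-\langle v,u\rangle+C|u|^2. \tag{1}$$
Write $\phi^c(y)=\min_x(c(x,y)-\phi(x))$. A function is $c$-concave if $\phi^{cc}=\phi$. Optimal maps from absolutely continuous measures are exactly the maps $\exp(-\nabla\phi)$ with $\phi$ $c$-concave (McCann, 2001).

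For $s=j+\sigma$ with $\sigma\in(0,1]$, we write $C^s=C^{j,\sigma}$, and $[\cdot]_s$ is its top seminorm. The letters $\kappa$ and $C$ denote small and large positive constants. They may depend on the manifold and the target class, but not on the individual target, the model parameters, $m$ or $\gamma$.

### 3.2 Regular potentials

**Definition 1.** A potential $\phi\in C^2(\mathcal M)$ is *regular* if $t(x)=\exp_xp(x)$, where $p=-\nabla\phi$, is a $C^1$ diffeomorphism.

**Definition 2.** A *regular class of order $s>2$* is a set $\mathcal F$ of regular potentials that is bounded in $C^s$, is closed in $C^2$, and contains a $C^s$ ball around some $\phi_0\in C^\infty$.

A small closed $C^s$ ball around $0$ is a regular class. Adjoining any regular $\phi\in C^s$ gives another. Every regular class is compact in $C^2$.

**Lemma 1.** *A regular potential is $c$-concave. The following hold uniformly over a regular class.*

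*(a) The map $t$ is bi-Lipschitz, and its graph stays away from the cut locus. The form $W(x)=\nabla_x^2c(x,t(x))-\nabla^2\phi(x)$ satisfies $\kappa I\le W\le CI$.*

*(b) Put $D(x,y)=c(x,y)-\phi(x)-\phi^c(y)$. For every minimizing $v$ from $x$ to $y$,*
$$D(x,y)\asymp d(t(x),y)^2,\qquad |v-p(x)|\asymp d(t(x),y).$$

*Proof.* Fix $y$ and let $x$ minimize $c(\cdot,y)-\phi$. By (1), every minimizing vector from $x$ to $y$ equals $p(x)$, so $x=t^{-1}(y)$. Thus $D\ge0$ vanishes exactly on the graph of $t$, and $\phi$ is $c$-concave.

At a cut point, the second difference quotients of $c(\cdot,y)$ are unbounded below (Cordero-Erausquin et al., 2001, Proposition 2.5). Here a $C^2$ function touches $c(\cdot,y)$ from below at $x$, so $x$ is not a cut point. Minimality gives $W\ge0$. Differentiating $\nabla_xc(x,t(x))=\nabla\phi(x)$ gives $W=-\nabla_y\nabla_xc\cdot dt$, which is invertible. Compactness makes these statements uniform.

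Near the graph, (b) follows from Taylor's formula at $t^{-1}(y)$ and the smoothness of $\log_x$. Away from the graph it follows by compactness. ∎

### 3.3 Polynomial approximation

Let $B_R\subset\mathbb R^n$ be the closed ball of radius $R$. We use three classical facts.

**(P1) Jackson's theorem** (Bagby et al., 2002). If $g\in C^s(B_{2R})$ and $k\ge s>2$, there is a polynomial $P$ of degree at most $k$ with $|\partial^j(g-P)|\le C(R/k)^{s-j}[g]_s$ on $B_R$, for $j=0,1,2$.

**(P2) Bernstein–Walsh and Markov inequalities.** If $\deg P\le k$ and $|P|\le1$ on $B_R$, then $|P(\zeta)|\le(C_n(1+|\zeta|/R))^k$ on $\mathbb C^n$, and $|\nabla P|\le k^2/R$ on $B_R$.

**(P3) Tchakaloff's theorem.** A finite positive measure on a compact subset of $\mathbb R^n$ has the same moments up to degree $k$ as some positive measure on that set with at most $\binom{n+k}{n}$ atoms.

## 4 Soft Convex Potential Maps

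### 4.1 Soft discrete potentials

Given sites and offsets $\theta=\{(y_i,\alpha_i)\}$, set
$$\phi_\theta(x)=-\gamma\log\sum_i e^{-(c(x,y_i)+\alpha_i)/\gamma},\qquad t_\theta(x)=\exp_x(-\nabla\phi_\theta(x)).$$
The map is defined off the cut loci of the sites, which form a null set. Let $e_q(\phi;m,\gamma)$ be the infimum of $\|d(t_\theta,t)\|_{L^q}$ over all $\theta$ with at most $m$ sites. Norms refer to normalized volume. Throughout,
$$h=m^{-1/n},\qquad \lambda=\gamma/h^2,\qquad L=\log(1/\gamma),\qquad \rho=\sqrt{\gamma/L}.$$

**Expressive power.** The following is our main result.

**Theorem 1.** *Let $\mathcal F$ be a regular class of order $s>2$. There are $\gamma_0,\kappa,C>0$ such that for all $m\ge1$, $0<\gamma\le\gamma_0$ and $1\le q\le\infty$,*
$$\kappa\big(\rho^{s-1}+he^{-C\lambda}\big)\ \le\ \sup_{\phi\in\mathcal F}e_q(\phi;m,\gamma)\ \le\ C\big(\rho^{s-1}+he^{-\kappa\lambda}\big).$$
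*If $\lambda\le\kappa L$, then $e_q(\phi;m,\gamma)\ge\kappa he^{-C\lambda}$ for every individual $\phi\in\mathcal F$.*

**Corollary 1.** *As $m\to\infty$,*
$$\inf_{\gamma\le\gamma_0}\ \sup_{\phi\in\mathcal F}e_q(\phi;m,\gamma)\asymp m^{-(s-1)/n}.$$
*The temperature $\gamma=Am^{-2/n}\log m$ attains this rate for every large enough constant $A$. Every sequence of temperatures in $(0,\gamma_0]$ that attains it has order $m^{-2/n}\log m$.*

*Proof.* If $\lambda=A\log m$ with $A$ large, then $\rho\asymp h$ and $he^{-\kappa\lambda}\le h^{s-1}$. Conversely, suppose the error is $O(h^{s-1})$. The second term of the lower bound forces $\lambda\gtrsim\log m$. Hence $\rho\gtrsim h$, and the error is at least of order $h^{s-1}$. The first term forces $\rho\lesssim h$, that is, $\lambda\lesssim\log m$. ∎

The rest of this section proves Theorem 1. At scale $\sqrt\gamma$, the function $e^{(\phi-\phi_\theta)/\gamma}$ is nearly a Gaussian mixture, and we want it to be close to $1$. Positive weights can correct frequencies up to order $1/\rho$, and the kernel suppresses higher ones. This gives the first term. Gaps between the sites leave ripples of relative size $e^{-\Theta(\lambda)}$, which give the second.

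### 4.2 A local Gaussian model

Fix $\phi\in\mathcal F$. For a positive measure $w$ on $\mathcal M$, put
$$K(x,y)=e^{(\phi(x)-c(x,y))/\gamma},\qquad G_w(x)=\int K(x,y)\,dw(y).$$
If $w=\sum_ie^{-\alpha_i/\gamma}\delta_{y_i}$, then $\phi_\theta=\phi-\gamma\log G_w$. By Lemma 1,
$$\frac{K(x,y)}{K(z,y)}=e^{(D(z,y)-D(x,y))/\gamma}\le e^{-\kappa d(x,z)^2/\gamma}\quad\text{if }d(x,z)\ge C\,d(y,t(z)). \tag{2}$$

For $z\in\mathcal M$, identify $T_z\mathcal M$ isometrically with $\mathbb R^n$. The *coordinates at $z$* are
$$x=\exp_z\big(\sqrt\gamma\,W(z)^{-1/2}X\big),\qquad y=\exp_z\big(p(z)+\sqrt\gamma\,W(z)^{1/2}Y\big).$$
Set $a=\frac14\min(s-2,1)$.

**Lemma 2.** *Fix $A$ and $J$. For small $\gamma$ and $|X|,|Y|\le A\sqrt L$,*
$$\frac{K(x,y)}{K(z,y)}=\exp\Big(X\cdot Y-\tfrac12|X|^2+E(X,Y)-r(X)\Big). \tag{3}$$
*Here $E$ and $r$ are $O(\gamma^a)$ in $C^2$, and $[r]_s\le C\gamma^{s/2-1}$. Moreover,*
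$$e^{E}=1+S+O(\gamma^J)\quad\text{in }C^2, \tag{4}$$
*where $S(X,Y)$ is a polynomial with coefficients $O(\sqrt\gamma)$ and degree bounded in terms of $J$. For a fixed $C^\infty$ potential, (4) also holds with $E-r$ in place of $E$.*

*Proof.* Write $x_u,y_v$ for the points with $u=\sqrt\gamma X$ and $v=\sqrt\gamma Y$. Then (3) holds with
$$\gamma E=c(z,y_v)-c(x_u,y_v)-c(z,y_0)+c(x_u,y_0)-u\cdot v,$$
$$\gamma r=c(x_u,y_0)-c(z,y_0)-\phi(x_u)+\phi(z)-\tfrac12|u|^2 .$$
By Lemma 1(a), the first expression is uniformly smooth in $(u,v)$ near $0$. It vanishes for $u=0$ and for $v=0$. Its $u$-derivative vanishes for $u=0$, because $\nabla_xc(z,y)=-\log_zy$. So its $2$-jet at the origin is zero.

The second expression is bounded in $C^s$, and its $2$-jet is zero by the definition of $W$. Rescaling gives the stated bounds. To obtain (4), truncate the Taylor series of $\gamma E$ in $(u,v)$, and then the exponential series. ∎

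### 4.3 The upper bound

For use in Section 5, we also allow $c$ to be replaced in $K$, $D$ and $\phi_\theta$ by a *smoothed cost*. This is a smooth function $\tilde c\ge c$ that equals $c$ near the graphs of all maps in the class. Lemma 2, the bound $D\asymp d(t(x),y)^2$ and (2) are unaffected.

In this subsection, $j\in\{0,1\}$ for the cost $c$, and $j\in\{0,1,2\}$ for a smoothed cost. In both cases $|\nabla_xD|\le Cd(t(x),y)$ almost everywhere, and so
$$|\nabla_x^jK|\le C\gamma^{-j/2}\big(1+d(t(x),y)/\sqrt\gamma\big)^jK. \tag{5}$$

**Lemma 3 (positive deconvolution).** *For small $\gamma$ there is a positive measure $w$ with $|\nabla^j(G_w-1)|\le C\rho^{s-j}/\gamma$.*

*Proof.* Let $J=\lceil s\rceil+2$ and $R=A\sqrt L$, where $A\ge1$ is a large constant. Put $\varepsilon_j=\gamma^{s/2-1}L^{(j-s)/2}$. Then $\gamma^{-j/2}\varepsilon_j=\rho^{s-j}/\gamma$ and $\gamma^{J-1}\le\varepsilon_0\le\varepsilon_1\le\varepsilon_2$.

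**Windows.** Choose $b>0$ with $W\ge2bI$. Let
$$\omega_z(x)=\gamma^{-n/2}\chi(d(x,z))\,e^{-b\,d(x,z)^2/(2\gamma)},$$
where the cutoff $\chi$ equals $1$ near $0$ and is supported below the injectivity radius.

There is a finitely supported positive measure $\pi$ of bounded mass such that $Z(x)=\int\omega_z(x)\,d\pi(z)$ satisfies
$$Z\ge\kappa,\qquad \|Z\|_{C^{\lceil s\rceil+1}}\le C,\qquad \int\omega_z(x)\big(1+d(x,z)^2/\gamma\big)\,d\pi(z)\le C. \tag{6}$$
Indeed, the volume measure satisfies (6), by the substitution $z=\exp_x(\sqrt\gamma v)$ in a local orthonormal frame. For each $\gamma$, so does a fine enough Riemann sum.

We will represent each $\omega_z/Z$ separately. In the coordinates at $z$,
$$\omega_z=\gamma^{-n/2}e^{X\cdot(Q-I)X/2},\qquad Q=I-bW(z)^{-1},\qquad \tfrac12I\le Q\le I.$$

**The local equation.** Given a polynomial $U$ with $|U|\le1$ on $B_{2R}$, define a positive measure $w_z$ by
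$$K(z,y)\,dw_z(y)=\gamma^{-n/2}Z(z)^{-1}\,(1+U(Y))\,\mathbf 1_{|Y|\le2R}\,d\mathcal N(0,Q)(Y).$$
Let $V\sim\mathcal N(0,Q)$. Completing the square in (3) gives
$$G_{w_z}(x)=\frac{\omega_z(x)}{Z(x)}\,e^{-g(X)}\,\mathbb E\Big[(1+U(Y))\,e^{E(X,Y)}\mathbf 1_{|Y|\le2R}\Big],\qquad Y=QX+V, \tag{7}$$
where $g(X)=r(X)+\log Z(z)-\log Z(x)$. We want the expectation to be close to $e^g$. By Lemma 2 and (6), $g=O(\gamma^a)$ in $C^2(B_{2R})$ and $[g]_s\le C\gamma^{s/2-1}$.

**Operators on polynomials.** With $S$ from (4), define
$$\mathcal A_0U(X)=\mathbb E\,U(QX+V),\qquad \mathcal A_1U(X)=\mathbb E\big[S(X,QX+V)\,U(QX+V)\big].$$
The operator $\mathcal A_1$ raises the degree by a bounded amount. The operator $\mathcal A_0$ preserves the degree, and its inverse is
$$\mathcal A_0^{-1}P(Y)=\mathbb E\,P\big(Q^{-1}(Y+iV)\big).$$
This holds because $V+iV'$, with $V'$ an independent copy of $V$, has vanishing holomorphic moments of every positive order.

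Let $\|\cdot\|$ be the supremum norm on $B_R$. For $k\le R^2$ we have $\mathbb E(1+|V|/R)^{2k}\le\mathbb Ee^{2k|V|/R}\le C_n^{k+1}$. So by (P2) we can fix $\eta\in(0,1)$, depending only on $n$ and $a$, such that
$$\Big(\mathbb E\sup_{|\zeta|\le4R+2|V|}|P(\zeta)|^2\Big)^{1/2}\le C\gamma^{-a/4}\|P\|\qquad\text{whenever }\deg P\le\eta L. \tag{8}$$
Recall that $a\le\frac14$ and that $S$ has coefficients $O(\sqrt\gamma)$. For these $P$ and small $\gamma$, it follows that
$$\sup_{B_{2R}}|\mathcal A_0^{-1}P|\le C\gamma^{-a/4}\|P\|,\qquad \|\mathcal A_1\mathcal A_0^{-1}P\|\le\gamma^{1/5}\|P\|. \tag{9}$$

**Solving the local equation.** Let $J'=\lceil J/a\rceil$. Apply (P1) to $g$ with degree $\lfloor\eta L/(2J')\rfloor$. This gives $P_0$ with $|\partial^j(g-P_0)|\le C\varepsilon_j$ on $B_R$.

The polynomial $P=\sum_{l=1}^{J'}P_0^l/l!$ has degree at most $\eta L/2$. It satisfies $\|P\|\le C\gamma^a$, and $1+P=e^{P_0}+O(\gamma^J)$ in $C^2(B_R)$. Set
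$$U=\mathcal A_0^{-1}\sum_{l=0}^{5J-1}(-\mathcal A_1\mathcal A_0^{-1})^l\,(P-\mathcal A_11).$$
For small $\gamma$, all degrees involved are at most $\eta L$. By (9), $|U|\le C\gamma^{3a/4}\le1$ on $B_{2R}$, so $w_z$ is positive. The sum telescopes to give
$$\|(\mathcal A_0+\mathcal A_1)(1+U)-(1+P)\|\le\gamma^J.$$
By (P2), this remainder is $O(\gamma^{J-1})$ in $C^2(B_R)$.

The expectation in (7) differs from $(\mathcal A_0+\mathcal A_1)(1+U)$ by $O(\gamma^{J-1})$ in $C^2(B_R)$. To see this, write both as integrals in $Y$, so that $X$-derivatives only add polynomial factors. On $|Y|\le2R$, use (4). The event $|Y|>2R$ implies $|V|>R$, which has probability at most $Ce^{-R^2/4}$. By Cauchy–Schwarz and (8), it contributes $O(\gamma^J)$ when $A$ is large.

We have shown that
$$G_{w_z}=\frac{\omega_z}{Z}(1+\Delta_z),\qquad |\partial_X^j\Delta_z|\le C\varepsilon_j\quad\text{on }B_R. \tag{10}$$

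**Summation.** Outside the region $|X|\le R$, both $\omega_z$ and $G_{w_z}$ are at most $C\gamma^{-n/2}e^{-\kappa R^2}$. For $G_{w_z}$, use (7) when $R\le|X|\le CR$, and (2) beyond that. Derivatives cost at most a factor $C\gamma^{-2}$. For large $A$, all these terms are $O(\gamma^J)$.

Now let $w=\int w_z\,d\pi(z)$. The functions $\omega_z/Z$ integrate to $1$ against $\pi$, and $|\partial_X^l\omega_z|\le C(1+|X|)^l\omega_z$ on $B_R$. So (6) and (10) give $|\nabla^j(G_w-1)|\le C\gamma^{-j/2}\varepsilon_j$. ∎

**Lemma 4 (sparsification).** *Fix $A$ and let $\gamma$ be small. Suppose $G_w\le2$ and $1\le\ell\le A\sqrt L$. There is a positive measure $w'$ with at most $C(\ell/\sqrt\gamma)^n$ atoms such that*
$$|\nabla^j(G_w-G_{w'})|\le C\gamma^{-j/2}e^{-\kappa\ell^2}.$$
*The constant $\kappa$ does not depend on $A$.*

*Proof.* Take a maximal $\ell\sqrt\gamma$-separated set $\{z_i\}$. Partition $\mathcal M$ into the images $\Omega_i$ under $t$ of its Voronoi cells. In the coordinates at $z_i$ we have $|Y|\le C\ell$ on $\Omega_i$. The measure $\sigma_i=K(z_i,\cdot)\,w|_{\Omega_i}$ has mass at most $G_w(z_i)\le2$.

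Use (P3) to replace $\sigma_i$ by a measure $\sigma_i'$ on $\overline{\Omega_i}$ with the same moments in $Y$ up to degree $k=\lceil C'\ell^2\rceil$, where $C'$ is large. Let $w'=\sum_i\sigma_i'/K(z_i,\cdot)$. It has at most $C(\ell\sqrt\gamma)^{-n}\ell^{2n}$ atoms, as required.

Fix $x$. Only boundedly many $z_i$ lie within distance $C\ell\sqrt\gamma$ of $x$, and for these $|X\cdot Y|\le C\ell^2$. In (3), replace $e^E$ by $1+S$, and replace $e^{X\cdot Y}$ by its exponential series up to order $k-\deg S$. Choose $J$ large in terms of $A$, and then $C'$ large. The resulting error is $O(e^{-\ell^2})$, together with two $X$-derivatives. What remains is a polynomial in $Y$ of degree at most $k$, on which $\sigma_i$ and $\sigma_i'$ agree.

For each other $z_i$, put $d_i=d(x,z_i)$. By (2) and (5), each of the two measures contributes at most $C\gamma^{-j/2}(1+d_i^2/\gamma)e^{-\kappa d_i^2/\gamma}$. Since the $z_i$ are separated, these terms sum to at most $C\gamma^{-j/2}e^{-\kappa\ell^2}$. ∎

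**Proposition 1.** *There is $\lambda_0$ such that, for small $\gamma$ and $\lambda\ge\lambda_0$, every $\phi\in\mathcal F$ has a soft approximant with at most $m$ sites and*
$$\|\nabla^j(\phi_\theta-\phi)\|_\infty\le C\big(\rho^{s-j}+\gamma^{1-j/2}e^{-\kappa\lambda}\big).$$

*Proof.* Take $w$ from Lemma 3. Fix $A$ so that $e^{-\kappa A^2L}\le\gamma^s$ in Lemma 4. Apply that lemma with $\ell=\min(\kappa'\sqrt\lambda,A\sqrt L)$, where $\kappa'$ is small enough that $w'$ has at most $m$ atoms. For large $\lambda_0$ we have $\ell\ge1$ and $G_{w'}\ge\frac12$. Now differentiate $\phi_\theta-\phi=-\gamma\log G_{w'}$. ∎

*Proof of the upper bound in Theorem 1.* The exponential map is Lipschitz on bounded sets, so it suffices to bound $\nabla(\phi_\theta-\phi)$. For $\lambda\ge\lambda_0$, use Proposition 1 and $\sqrt\gamma=h\sqrt\lambda$.

For $\lambda<\lambda_0$, take as sites a maximal $Ch$-separated set, with $C$ large enough that there are at most $m$ of them. Set $\alpha_i=-\phi^c(y_i)$, as Cohen et al. do. Then $\nabla(\phi_\theta-\phi)(x)$ is the average of the vectors $\nabla_xD(x,y_i)$, with weights proportional to $e^{-D(x,y_i)/\gamma}$.

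Put $d_i=d(t(x),y_i)$. Some $d_i$ is $O(h)$. By Lemma 1(b), a site with $d_i\ge C'h$ therefore has weight at most $e^{-\kappa d_i^2/(\lambda_0h^2)}$. Since $|\nabla_xD(x,y_i)|\le Cd_i$, the average is $O(h)$. ∎

### 4.4 The lower bound

The parameters $\theta$ are now arbitrary. Put $f=\phi_\theta-\phi$ and $G=e^{-f/\gamma}$. Adding a constant to all offsets multiplies $G$ by a constant and does not change the map.

Off the cut loci of the sites, $\nabla\phi_\theta=-\sum_i\pi_iv_i$. Here $v_i=\log_xy_i$, and the $\pi_i(x)$ are the soft-min weights. Let $\operatorname{Var}(x)=\sum_i\pi_i|v_i+\nabla\phi_\theta|^2$.

**Lemma 5.** *(a) Let $\delta$ be small and $\tau\le1$. If the mean of $|\nabla f|$ on $B(z,2\delta)$ is at most $\tau\delta$, then $|\nabla f|\le C\tau^{1/(n+1)}\delta$ almost everywhere on $B(z,\delta)$.*

*(b) $\int\operatorname{Var}\le C\gamma$.*

*Proof.* The soft minimum is concave and increasing, and it commutes with adding constants. So $\phi_\theta$ and $f$ are semiconcave, uniformly in $\theta$ and $\gamma$.

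(a) Suppose $|\nabla f(x)|=u$. By semiconcavity, $|\nabla f|\ge u/4$ almost everywhere on a cone with vertex $x$, axis $-\nabla f(x)$, fixed aperture and length $\kappa\min(u,\delta)$. Hence $u\min(u,\delta)^n\le C\tau\delta^{n+1}$, which gives the claim.

(b) Almost everywhere,
$$\Delta\phi_\theta=\sum_i\pi_i\,\Delta c(\cdot,y_i)-\operatorname{Var}/\gamma\le C-\operatorname{Var}/\gamma.$$
The distributional Laplacian has total mass zero and a nonpositive singular part. Integrating gives the claim. ∎

**From maps to gradients.** At almost every $x$, some $i$ satisfies $|v_i+\nabla\phi_\theta|\le\sqrt{\operatorname{Var}}$. Lemma 1(b) then gives
$$\kappa\min_id(t(x),y_i)-\sqrt{\operatorname{Var}}\ \le\ |\nabla f(x)|\ \le\ C\,d(t_\theta(x),t(x))+C\sqrt{\operatorname{Var}}. \tag{11}$$
We may assume that $\|d(t_\theta,t)\|_{L^1}$ is below a small constant, since otherwise there is nothing to prove. By (11) and Lemma 5, applied with a fixed radius, $\nabla f$ is then uniformly small. As $\exp_x$ is bi-Lipschitz near $p(x)$, we get $d(t_\theta,t)\ge\kappa|\nabla f|$. It therefore suffices to bound $\|\nabla f\|_{L^1}$ from below.

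**Lemma 6 (localization).** *There is $C_1$ with the following property. Fix $A$, let $\gamma$ be small, and let $1\le R\le A\sqrt L$. Suppose $G\le2$ on $B(z,C_1R\sqrt\gamma)$. Then for $|X|\le R$,*
$$G=\sum_{i\in I}u_i\,e^{-|X-Y_i|^2/2}\,e^{E(X,Y_i)-r(X)}+O(e^{-R^2}).$$
*Here the $Y_i$ are coordinates of sites, $|Y_i|\le CR$, $u_i>0$, and $\sum_{i\in I} u_i\le CR^n$.*

*Proof.* Let $I$ index the sites within distance $C_2R\sqrt\gamma$ of $t(z)$. Take $i\notin I$, a point $x$ with $|X|\le R$, and a minimizing vector $v$ from $x$ to $y_i$. For large $C_2$, Lemma 1 gives $|v-p(x)|\ge\kappa C_2R\sqrt\gamma$. By (1),
$$K(\exp_xu,y_i)\ge K(x,y_i)\exp\big((\langle v-p(x),u\rangle-C|u|^2)/\gamma\big).$$
Consider the $2n$ vectors $u=\pm R\sqrt\gamma\,e_l$, where $(e_l)$ is an orthonormal basis. If $C_2$ is large, the last factor is at least $e^{R^2}$ for one of them. For large $C_1$ we have $G\le2$ at all $2n$ points $\exp_xu$. So the sites outside $I$ contribute at most $4ne^{-R^2}$ to $G(x)$.

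The sites in $I$ contribute terms of the stated form, by (3). Integrating $G\le2$ over $|X|\le\max_I|Y_i|+1$ bounds $\sum u_i$. ∎

**Proposition 2 (low temperature).** *If $\gamma$ is small and $\lambda\le\kappa L$, then $\|\nabla f\|_{L^1}\ge\kappa he^{-C\lambda}$ for every $\phi\in\mathcal F$ and every $\theta$ with at most $m$ sites.*

*Proof.* Since $t$ is bi-Lipschitz, the set
$$H=\{z:\ d(t(z),y_i)\ge\kappa h\text{ for all }i\}$$
has at least half the volume. Integrating (11) over $H$ gives $\|\nabla f\|_{L^1}\ge\kappa h-C\sqrt\gamma$. This settles the case $\lambda\le\lambda_1$, for a small constant $\lambda_1$.

**A nearly constant mixture.** Let $\lambda\ge\lambda_1$. Put $\Lambda=C_3\sqrt\lambda$ with $C_3$ large, and $R=3\Lambda$. Choose the constant in the hypothesis $\lambda\le\kappa L$ so that $R\le\sqrt L$ and $\gamma^a\le e^{-3\Lambda^2}$. Suppose, for a contradiction, that
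$$\|\nabla f\|_{L^1}\le\sqrt\gamma\,e^{-10(n+1)\Lambda^2}. \tag{12}$$

By Fubini's theorem, there is $z\in H$ such that the mean of $|\nabla f|$ on $B(z,2C_1R\sqrt\gamma)$ is at most $C\|\nabla f\|_{L^1}$. Normalize $G(z)=1$. Lemma 5(a) gives $G=1+O(e^{-R^2})$ on $B(z,C_1R\sqrt\gamma)$.

By Lemma 6, the mixture $G_0(X)=\sum_Iu_ie^{-|X-Y_i|^2/2}$ equals $1+O(e^{-R^2}+\gamma^a)$ on $B_R$. It is at most $CR^n$ everywhere. Therefore
$$\int_{\mathbb R^n}|G_0-1|\,e^{-|X|^2/2}\,dX\le Ce^{-3\Lambda^2}. \tag{13}$$

**Detecting the gap.** Consider the signed measure
$$\sigma=e^{-|Y|^2/4}\Big(\sum_Iu_i\delta_{Y_i}-(2\pi)^{-n/2}dY\Big).$$
A Gaussian integral shows that
$$\int(G_0-1)\,e^{-|X|^2/2}e^{2i\xi\cdot X}dX=\pi^{n/2}e^{-|\xi|^2}\int e^{i\xi\cdot Y}d\sigma(Y).$$
By (13), the Fourier transform of $\sigma$ is $O(e^{-2\Lambda^2})$ on $B_\Lambda$.

Fix a nonzero real Schwartz function $\psi$ with Fourier support in $B_{1/2}$. Let $F(Y)=(A_0^2-|Y|^2)\psi(Y)^2$, with $A_0$ large enough that $\int F>0$. Then $F$ has Fourier support in $B_1$, so
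$$\Big|\int F(\Lambda Y)\,d\sigma\Big|\le Ce^{-2\Lambda^2}.$$
On the other hand, $z\in H$ gives $|Y_i|\ge\kappa/\sqrt\lambda\ge A_0/\Lambda$ when $C_3$ is large. So $F(\Lambda Y_i)\le0$ for all $i\in I$, and
$$\int F(\Lambda Y)\,d\sigma\le-(2\pi)^{-n/2}\int F(\Lambda Y)e^{-|Y|^2/4}dY\le-\kappa\Lambda^{-n}.$$
Since $\Lambda\ge C_3\sqrt{\lambda_1}$, these two bounds are incompatible for large $C_3$. So (12) fails. As $\sqrt\gamma\ge\sqrt{\lambda_1}\,h$, the proposition follows. ∎

**Proposition 3 (high temperature).** *For each small $\gamma$ there is $\phi\in\mathcal F$ such that $\|\nabla(\phi_\theta-\phi)\|_{L^1}\ge\kappa\rho^{s-1}$ for all $\theta$, with any number of sites.*

*Proof.* Let $\phi_0$ be as in Definition 2, and fix a smooth nonconstant function $g$ on $\mathcal M$. Put
$$\phi=\phi_0+\varepsilon\sin(\omega g),\qquad \omega=C_4/\rho,\qquad \varepsilon=\kappa\omega^{-s}.$$
For small $\kappa$ we have $\phi\in\mathcal F$. Let $R=A\sqrt L$. We take $A$, $J$ and $C_4$ large, then $\eta$ small, and finally $\gamma$ small. Suppose that $\|\nabla(\phi_\theta-\phi)\|_{L^1}\le\eta\varepsilon\omega$.

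We apply Lemmas 2, 5 and 6 to the smooth potential $\phi_0$, so now $G=e^{(\phi_0-\phi_\theta)/\gamma}$.

**Choice of centre.** By Fubini's theorem there is a point $z$ with $|\nabla g(z)|\ge\kappa$ at which both of the following are at most $C\eta\varepsilon\omega$:

- the mean of $|\nabla(\phi_\theta-\phi)|$ on $B(z,2C_1R\sqrt\gamma)$;
- the integral $\int_{B_R}|\nabla(\phi_\theta-\phi)|\,e^{-|X|^2/2}dX$.

Lemma 5(a) then applies to $\phi_\theta-\phi_0$ with $\tau=C\gamma^{(s-2)/2}$. It shows that this function has oscillation $o(\gamma)$ on $B(z,C_1R\sqrt\gamma)$. After normalization, $\frac12\le G\le2$ there.

In $C^1(B_R)$ we have $\omega g=\vartheta+\xi\cdot X+o(1)$, where $\vartheta$ is a constant and $|\xi|\asymp\omega\sqrt\gamma=C_4\sqrt L$. Let $\partial$ be the $X$-derivative in the direction $\xi/|\xi|$, and set
$$\mathcal I=\int_{B_R}\partial G\;e^{-|X|^2/2}\cos(\vartheta+\xi\cdot X)\,dX.$$

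**The integral is large.** We have
$$\partial G=-\frac G\gamma\Big(\varepsilon|\xi|\big(\cos(\vartheta+\xi\cdot X)+o(1)\big)+\partial(\phi_\theta-\phi)\Big).$$
Also $|\partial(\phi_\theta-\phi)|\le C\sqrt\gamma\,|\nabla(\phi_\theta-\phi)|$. For small $\eta$ and $\gamma$, it follows that
$$|\mathcal I|\ge(\kappa-C\eta)\,\varepsilon\omega/\sqrt\gamma\ge\gamma^s.$$

**The integral is small.** Integrate by parts and insert the expansion of Lemma 6. Replace $e^{E-r}$ by $1+S$ using (4), and extend the integral to $\mathbb R^n$. These steps change $\mathcal I$ by at most $L^C(e^{-R^2/4}+\gamma^J)$.

Each remaining term is $u_i$ times a Fourier transform, at $\pm\xi$, of
$$e^{-|Y_i|^2/4}\,e^{-|X-Y_i/2|^2}P_i(X).$$
Here $P_i$ is a polynomial of bounded degree with coefficients at most $L^C$. The terms therefore sum to at most $L^Ce^{-|\xi|^2/4}$. For large $A$, $J$ and $C_4$ we obtain $|\mathcal I|\le\gamma^{s+1}$, a contradiction.

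Hence the error exceeds $\eta\varepsilon\omega\asymp\rho^{s-1}$. ∎

*Proof of the lower bounds in Theorem 1.* For $\lambda\le\kappa L$, combine Propositions 2 and 3. For $\lambda>\kappa L$, enlarging $C$ gives $he^{-C\lambda}\le\gamma^s\le\rho^{s-1}$, so Proposition 3 suffices. ∎

## 5 On Stacking and Training Soft RCPMs

### 5.1 Invertible flows

On a general manifold, the optimal map between two smooth densities need not be continuous. We avoid this difficulty by using a fixed number of blocks.

The squared distance is not differentiable at the cut locus. So we also fix a smooth $\tilde c\ge c$ that equals $c$ up to half the injectivity radius, and use it in every block.

Let $\beta>0$ be a noninteger. Let $\mathcal D$ be the set of probability densities with $\|\log\nu\|_{C^\beta}\le B$, and fix a base density $\mu$ with $\|\log\mu\|_{C^\beta}<B$.

Choose a small $\varepsilon_*>0$ with the following property. If $|\nabla\psi|,|\nabla^2\psi|\le2\varepsilon_*$, then $\exp(-\nabla\psi)$ is a diffeomorphism, its Jacobian lies in $[\frac12,2]$, and it moves points by less than a quarter of the injectivity radius.

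**Lemma 7.** *There are $T$ and $C_*$ such that every $\nu\in\mathcal D$ is pushed to $\mu$ by a composition $t_T\circ\dots\circ t_1$ of maps with potentials in the regular class*
$$\mathcal F=\{\phi:\ \|\phi\|_{C^2}\le\varepsilon_*,\ \|\phi\|_{C^{\beta+2}}\le C_*\}.$$

This is a perturbative regularity statement of a known kind (compare Chen and Figalli, 2016; Warren, 2025). Appendix A gives a proof.

Set $\gamma=Am^{-2/n}\log m$, with $A$ a large constant. Let $\Theta_m$ be the compact set of parameters for $T$ blocks such that each block has:

- $m$ sites, with offsets in $[0,1+\max\tilde c]$;
- a potential whose gradient and Hessian are bounded by $2\varepsilon_*$.

Each block is a smooth diffeomorphism, and hence an optimal map by Lemma 1. The composition $\Phi_\theta$ defines the model density $\nu_\theta=(\mu\circ\Phi_\theta)\operatorname{Jac}\Phi_\theta$.

**Theorem 2.** *For all large $m$ and every $\nu\in\mathcal D$, there is $\theta\in\Theta_m$ with*
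$$\|\log\nu_\theta-\log\nu\|_\infty\le Cm^{-\beta/n}.$$
*In particular, $\mathrm{KL}(\nu|\nu_\theta)$ and $\mathrm{KL}(\nu_\theta|\nu)$ are both $O(m^{-2\beta/n})$.*

*Proof.* Apply Proposition 1, with $s=\beta+2$, to each potential from Lemma 7. The gradient errors are $O(h^{\beta+1})$ and the Hessian errors are $O(h^\beta)$.

In each block, shift the offsets so that the smallest is $0$, and clip them at $1+\max\tilde c$. Pad to $m$ sites using this largest offset. The affected sites have relative weight at most $e^{-1/\gamma}$, so the error bounds are unchanged. For large $m$ the parameters lie in $\Theta_m$.

With $x_0=x$ and $x_l=t_l(x_{l-1})$,
$$\log\nu(x)=\log\mu(x_T)+\sum_{l=1}^T\log\operatorname{Jac}t_l(x_{l-1}).$$
The same formula holds for $\nu_\theta$ with the soft blocks. The two trajectories differ by $O(h^{\beta+1})$, and the log-Jacobians differ uniformly by $O(h^\beta)$. The functions on the right are Hölder with exponent $\min(\beta,1)$, so the total error is $O(h^\beta)$.

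Finally, two probability densities whose log-ratio is bounded by $\delta\le1$ have KL divergence $O(\delta^2)$. ∎

### 5.2 Learning

**Theorem 3.** *Let $\hat\theta$ maximize the likelihood over $\Theta_m$, given $N$ independent samples from $\nu$. Take $m=\lceil(N/\log N)^{n/(2\beta+n)}\rceil$. Then for large $N$,*
$$\sup_{\nu\in\mathcal D}\mathbb E\,\mathrm{KL}(\nu|\nu_{\hat\theta})\le C\Big(\frac{\log N}{N}\Big)^{\frac{2\beta}{2\beta+n}}.$$

No estimator has worst-case risk of smaller order than $N^{-2\beta/(2\beta+n)}$. This is the classical Hölder lower bound, applied in one chart (see Yang and Barron, 1999).

*Proof.* The functions $\ell_\theta=\log(\nu/\nu_\theta)$ are uniformly bounded. Since $\mathbb Ee^{-\ell_\theta}=1$, we have $\mathbb E\ell_\theta^2\le C\,\mathbb E\ell_\theta$.

The derivatives up to order three of a block potential, in $x$ and in its parameters, are bounded by a power of $m$. So $\theta\mapsto\ell_\theta$ is $m^C$-Lipschitz in the supremum norm. The family therefore has a $1/N$-net of log-cardinality at most $Cm\log N$.

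Let $\mathbb E_N$ denote the sample mean. Bernstein's inequality and a union bound over the net show that, with probability at least $1-e^{-u}$,
$$|\mathbb E_N\ell_\theta-\mathbb E\ell_\theta|\le\tfrac12\mathbb E\ell_\theta+C\,\frac{m\log N+u}{N}\qquad\text{for all }\theta\in\Theta_m.$$
The estimator $\hat\theta$ minimizes $\mathbb E_N\ell_\theta$. Comparing it with the parameter from Theorem 2 gives
$$\mathrm{KL}(\nu|\nu_{\hat\theta})\le C\Big(m^{-2\beta/n}+\frac{m\log N+u}{N}\Big).$$
Integrate in $u$ and insert the value of $m$. ∎

### 5.3 Discussion

**Dimension.** One block reaches map error $\varepsilon$ with $\Theta(\varepsilon^{-n/(s-1)})$ sites. The exponent stays bounded when $s$ grows in proportion to $n$. This is the sense in which Micheli et al. (2026a) remove the curse of dimensionality. Our constants still depend on the manifold, and so on $n$.

**Scope.** Theorem 1 concerns diffeomorphic targets and small temperatures. It does not cover discontinuous optimal maps. It also excludes large temperatures, where the cut loci of distant sites can carry substantial weight. The depth in Theorems 2 and 3 depends on $\mathcal M$, $\beta$ and $B$, but not on the accuracy or the sample size. Theorem 3 concerns a global maximizer of the likelihood, and does not assert that gradient descent finds one.

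## 6 Conclusion

The temperature of a soft RCPM determines its rate of approximation. Below $m^{-2/n}$, the model does no better than a quantizer. At order $m^{-2/n}\log m$, it attains the rate $m^{-(s-1)/n}$ for every smoothness $s>2$, and no other small temperature does better. On every closed Riemannian manifold, a fixed stack of such blocks is then an invertible and nearly minimax density estimator.

## References

- Abdelgalil, M. and Georgiou, T. T. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.
- Bagby, T., Bos, L. and Levenberg, N. Multivariate simultaneous approximation. *Constr. Approx.*, 2002.
- Calafiore, G., Gaubert, S. and Possieri, C. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. *IEEE Trans. Neural Netw. Learn. Syst.*, 2020.
- Chen, S. and Figalli, A. Stability results on the smoothness of optimal transport maps with general costs. *J. Math. Pures Appl.*, 2016.
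- Cohen, S., Amos, B. and Lipman, Y. Riemannian convex potential maps. *ICML*, 2021.
- Cohn, H. and Elkies, N. New upper bounds on sphere packings I. *Ann. of Math.*, 2003.
- Cordero-Erausquin, D., McCann, R. J. and Schmuckenschläger, M. A Riemannian interpolation inequality à la Borell, Brascamp and Lieb. *Invent. Math.*, 2001.
- Ghosal, S. and van der Vaart, A. Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, 2001.
- Hangelbroek, T. and Ron, A. Nonlinear approximation using Gaussian kernels. *J. Funct. Anal.*, 2010.
- Kruijer, W., Rousseau, J. and van der Vaart, A. Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Stat.*, 2010.
- Léger, F. and Vialard, F.-X. A geometric Laplace method. *Pure Appl. Anal.*, 2023.
- Ma, Y., Wu, Y. and Yang, P. On the best approximation by finite Gaussian mixtures. arXiv preprint, 2024.
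- Maz'ya, V. and Schmidt, G. *Approximate Approximations*. AMS, 2007.
- McCann, R. J. Polar factorization of maps on Riemannian manifolds. *Geom. Funct. Anal.*, 2001.
- Micheli, A., Cao, Y., Monod, A. and Bhatt, S. Riemannian neural optimal transport. arXiv:2602.03566, 2026a.
- Micheli, A., Sapora, S., Monod, A. and Bhatt, S. Entropic Riemannian neural optimal transport. arXiv:2605.04255, 2026b.
- Pooladian, A.-A. and Niles-Weed, J. Entropic estimation of optimal transport maps. arXiv preprint, 2021.
- Rezende, D. J. et al. Normalizing flows on tori and spheres. *ICML*, 2020.
- Sei, T. A Jacobian inequality for gradient maps on the sphere and its application to directional statistics. *Comm. Statist. Theory Methods*, 2013.
- Shen, W., Tokdar, S. and Ghosal, S. Adaptive Bayesian multivariate density estimation with Dirichlet mixtures. *Biometrika*, 2013.
- Stéphanovitch, A. Generative model for optimal density estimation on unknown manifold. arXiv:2506.19587, 2025.
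- Wang, S. and Marzouk, Y. On minimax density estimation via measure transport. arXiv:2207.10231, 2022.
- Warren, M. A quantitative stability result for regularity of optimal transport on compact manifolds. arXiv:2507.09035, 2025.
- Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 1999.

## A Proof of Lemma 7

The densities $(1-l/T)\nu+(l/T)\mu$ are uniformly bounded in $C^\beta$ and uniformly bounded below. Two consecutive ones, $\nu'$ and $\nu''$, differ by at most $C/T$. It suffices to push $\nu'$ to $\nu''$ using one potential in $\mathcal F$. By mollification and the $C^2$ compactness of $\mathcal F$, we may assume that both densities are smooth.

For $u\in[0,1]$, let $\nu^u=(1-u)\nu''+u\nu'$. We solve
$$(\nu''\circ t)\operatorname{Jac}t=\nu^u,\qquad t=\exp(-\nabla\phi),\qquad \int\phi=0, \tag{14}$$
by continuity in $u$, starting from $\phi=0$.

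**A priori bounds.** Suppose that $\phi\in C^{\beta+2}$ solves (14) and $\|\phi\|_{C^2}\le\varepsilon_*$. Write
$$\operatorname{Jac}t=1-\Delta\phi+\mathcal Q(x,\nabla\phi,\nabla^2\phi).$$
Here $\mathcal Q$ is smooth and vanishes to second order in its last two arguments. The standard Hölder product and composition estimates give
$$\|\mathcal Q\|_{C^\beta}\le C\varepsilon_*\|\phi\|_{C^{\beta+2}},\qquad \|\nu^u/(\nu''\circ t)\|_{C^\beta}\le C\big(1+\|\phi\|_{C^{1+\max(\beta,1)}}\big).$$
Apply Schauder's estimate for $\Delta$. The first term is absorbed when $\varepsilon_*$ is small. The second is absorbed by interpolation, because $1+\max(\beta,1)<\beta+2$. Hence $\|\phi\|_{C^{\beta+2}}\le C_*$, with $C_*$ independent of $T$.

By Lemma 1, $t$ is optimal. Compare it with a coupling that leaves the common mass of $\nu^u$ and $\nu''$ in place. This gives $\int|\nabla\phi|^2\,d\nu^u\le C/T$. Poincaré's inequality and interpolation with the $C^{\beta+2}$ bound now give $\|\phi\|_{C^2}\le\varepsilon_*/2$, provided $T$ is large.

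**Continuation.** Consider the set of $u$ for which (14) has a solution in $\mathcal F$. It contains $0$, and it is closed by compactness.

Each solution is smooth by elliptic regularity. The linearization of (14) at a solution is $\psi\mapsto-\operatorname{div}(\nu^uW^{-1}\nabla\psi)$. This is an isomorphism between the mean-zero subspaces of $C^{\beta+2}$ and $C^\beta$. By the implicit function theorem and the a priori bounds, the set is also open. It therefore contains $u=1$. ∎
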